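# What Is a Random Dataset Worth? An Iterated-Logarithm Law for Boolean Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected diameter of a dataset, proposed by Raviv, Jain and Bruck as a measure of its quality, is the expected disagreement between two random hypotheses that fit it. We determine how large it can be for $k$ uniformly random points of $\{\pm1\}^n$ labeled by a halfspace. For every target and every distribution on the consistent halfspaces, it is at most $(1+o(1))\frac nk\ln\ln\frac kn$ with high probability. This bound is attained, including its constant, when $k/n\to\infty$ and $\ln(k/n)\le n^{1/4}$, and its order remains correct up to $k=2^{n/2}$. It follows that an arbitrary consistent learner has sample complexity $\Theta(\frac n\epsilon\ln\ln\frac1\epsilon)$ under the uniform distribution, in place of the classical $O(\frac n\epsilon\ln\frac1\epsilon)$. We also find the exact order for the worst distribution on the cube, show that for the worst target hand-picked data gains at most the iterated logarithm, and extend the upper bound to log-concave data.

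## I. Introduction

A dataset is valuable to the extent that it pins down the rule that produced it. If two hypotheses fit the data and still disagree on many inputs, then at least one of them is inaccurate, and the data does not say which. Raviv, Jain and Bruck [1] turned this observation into a measure of quality, the *expected diameter*. They studied halfspaces on the Boolean cube, and their stated goal was to account for the accuracy of any consistent hypothesis, whichever algorithm produced it. Their experiments compare random datasets with redundant and with hand-picked ones.

This leaves a basic quantitative question: what do $k$ examples guarantee if nothing is assumed about the target, the prior, or the learner? The Vapnik–Chervonenkis (VC) bound says that all consistent halfspaces have error $O(\frac nk\ln\frac kn)$. Over the reals, the logarithm is necessary for some distributions and absent for others. The known arguments that remove it compare the disagreement of two halfspaces with the angle between them, and, as noted in [1], the angle does not measure disagreement on the cube. We show that the logarithm can be improved on the cube but cannot be removed.

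**Our Contribution.** The table lists the largest expected diameter, over all targets and all distributions on the consistent halfspaces. The ranges of $k$ are given in the theorems.

| Data | Largest expected diameter | Theorems |
|---|---|---|
| Uniform on the cube | $(1+o(1))\frac nk\ln\ln\frac kn$ | 2 and 3 |
| Worst distribution on the cube | $\Theta\big(\frac nk\ln\min\{n,\frac kn\}\big)$ | 1 |
| Best $k$ points of the cube | $\Omega(\frac nk)$ | 4 |
| Log-concave on $\mathbb R^n$ | $O(\frac nk\ln\ln\frac kn)$ | 5 |

The first row is our main result. Its upper bound replaces angles by volumes in the space of low-degree Fourier coefficients. We attach a convex cell to each halfspace, and show that distant halfspaces have disjoint cells (Section III). On a random sample all cells are large, while the cells of accurate halfspaces fit in a small ball. Hence there are few essentially different accurate halfspaces (Section V). Section VI proves the matching lower bound. Sections IV, VII and VIII treat the other three rows.

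## II. Preliminaries

For $x\in\mathbb R^n$ let $\tilde x=(1,x)$. A *halfspace* is a function $h(x)=\operatorname{sign}(v\cdot\tilde x)$, and it is *homogeneous* if the first entry of $v$ is zero. On the cube $Q=\{\pm1\}^n$ we always choose $v$ so that $v\cdot\tilde x\neq0$ for all $x\in Q$. Given a distribution $\mu$ on the inputs, let $d(h,g)=\Pr_{x\sim\mu}(h(x)\ne g(x))$. In [1], $\mu$ is uniform on $Q$.

A dataset $\mathcal D=\{(x_i,f(x_i))\}_{i=1}^k$ is labeled by a *target* halfspace $f$. It is *random* if the $x_i$ are independent with law $\mu$. Let $\mathcal H$ be the set of halfspaces that agree with $f$ on every $x_i$.

**Definition 1.** The *largest expected diameter* and the *radius* of $\mathcal D$ are
$$\Delta=\sup_\pi\ \mathbb E_{h_1,h_2\sim\pi}\,d(h_1,h_2),\qquad R=\sup_{h\in\mathcal H}d(h,f),$$
where $\pi$ ranges over the probability distributions on $\mathcal H$.

The triangle inequality, and the uniform distribution on a pair $\{f,h\}$, give
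$$R/2\le\Delta\le2R. \tag{1}$$

Our upper bounds allow all halfspaces, and our lower bounds on the cube use only homogeneous ones. The results on the cube therefore hold for either class.

Throughout, $n\ge2$ and $L=\ln(k/n)$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $L_0$ is a sufficiently large absolute constant. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $\bar\Phi$ for the standard Gaussian tail function.

### A. Why the Largest Expected Diameter?

A learner that fits the data induces a distribution on $\mathcal H$, and so does a prior. The two distributions studied in [1] are uniform over the functions in $\mathcal H$ and uniform over their weight vectors. A bound on $\Delta$ covers both, together with every other choice. Likewise, $R$ is the error of the worst consistent learner.

Our lower bounds use distributions $\pi$ built for the purpose, and they make no claim about the two distributions of [1]. We do not determine the leading constant when $L>n^{1/4}$.

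### B. Previous Work

An average diameter was used for active learning in [2]. The VC bound, together with the bound $2^{O(n^2)}$ on the number of Boolean halfspaces, gives $R=O(\frac nk\min\{L,n\})$ [3]. We know of no better bound on the cube that holds for all targets, even for uniform $\mu$. The star-number refinement of [8] does not help, since the target $f(x)=x_1$ has $2^{n-1}$ points whose labels can be flipped one at a time.

Over $\mathbb R^n$, Kontorovich and Larsen [4] showed that the factor $L$ is necessary for some distributions. Long [5] removed it for homogeneous halfspaces under the uniform distribution on the sphere, and Balcan and Long [6] did so for centered log-concave distributions. Particular learners, such as the support vector machine, attain error $O(n/k)$ for every distribution [7].

The closest precedent for the iterated logarithm is the work of Montanari, Zhong and Zhou on the negative perceptron [10]. In our terms, they treat Gaussian data and a constant target, with $k/n$ large and fixed. Section VI adapts their weighted second moment method to Boolean data and growing $k/n$. The main new step is the upper bound, which holds for every target.

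We use several other known ideas. Lemma 1 is Chow's theorem [11]. Lemma 2 is analogous to the packing of Macbeath regions in convex geometry [12]. Bounding $R$ through local packing numbers of a sample follows [9]. The triangular Fourier construction of Section IV comes from coin weighing and large-weight threshold gates [13]–[15]. The walk in Section VII is due to Lovett and Meka [16].

### C. Mathematical Background

**The VC bound [3].** For every $\mu$, every $f$, and $k\ge3n$, a random dataset satisfies
$$R\le C\,\frac{nL+\ln(1/\delta)}k \tag{2}$$
with probability at least $1-\delta$. Halfspaces induce at most $(eN/(n+1))^{n+1}$ labelings on $N>n$ points.

**Low-weight approximation [17].** Let $\mu$ be uniform on $Q$ and $0<\zeta<1/2$. Every halfspace is within distance $\zeta$ of a halfspace whose weights are integers of magnitude at most $\sqrt n\,(1/\zeta)^{O(\ln^2(1/\zeta))}$.

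**Distance to a subspace [18].** If $W\subseteq\mathbb R^n$ is a fixed subspace of codimension $\ell$ and $x$ is uniform on $Q$, then
$$\Pr\big(\operatorname{dist}(x,W)<\sqrt\ell/2\big)\le Ce^{-c\ell}. \tag{3}$$

**Log-concave vectors (Section VIII).** Let $x$ be isotropic and log-concave in $\mathbb R^\ell$. Its orthogonal projections are isotropic and log-concave, and $\mathbb Ee^{c|u\cdot x|}\le2$ for every unit vector $u$. By the slicing theorem [19], its density is at most $C^\ell$.

## III. Basic Relations

Fix points $x_1,\dots,x_N\in\mathbb R^n$. The *Chow vector* of a halfspace $h$ is
$$\chi(h)=\sum_{i=1}^Nh(x_i)\,\tilde x_i .$$
On the cube, $\chi(h)/N$ lists the empirical Fourier coefficients of degree at most one. These are the first of the statistics used by the Fourier algorithm of [1].

For $\rho\ge0$, call a halfspace *$\rho$-robust* if it has a weight vector $v$ such that $|v\cdot\tilde x_i|$ is positive and at least $\rho\|v\|$ for all $i$.

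**Lemma 1.** If $g$ is $0$-robust and $\chi(g)=\chi(h)$, then $g$ and $h$ agree on all $N$ points.

*Proof.* We have $0=v\cdot(\chi(g)-\chi(h))=2\sum_{i:\,g(x_i)\ne h(x_i)}|v\cdot\tilde x_i|$. ∎

We next enlarge the Chow vector to a convex body. Let $g$ be $\rho$-robust with weight vector $v$, and let $S_g$ consist of $2n$ indices with the smallest values of $|v\cdot\tilde x_i|$. The *cell* of $g$ is
$$P_g=\Big\{\sum_i\gamma_i\tilde x_i\ :\ \gamma\in[-1,1]^N,\ \ \gamma_i=g(x_i)\text{ for all }i\notin S_g\Big\}+\rho B .$$
It is a translate of $Z(S_g)+\rho B$, where $Z(S)=\sum_{i\in S}[-\tilde x_i,\tilde x_i]$ is a Minkowski sum of segments.

**Lemma 2 (The Cell Lemma).** If two $\rho$-robust halfspaces $g,g'$ disagree on more than $7n$ of the points, then $P_g\cap P_{g'}=\emptyset$.

*Proof.* Suppose that the cells meet. Then $\|\sum_i(\gamma_i-\gamma_i')\tilde x_i\|\le2\rho$ for some $\gamma,\gamma'$ as in the definitions of $P_g,P_{g'}$. Let $\tau=\max_{i\in S_g}|v\cdot\tilde x_i|>0$. Taking the inner product with $v$ gives
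$$\sum_i(\gamma_i-\gamma'_i)\,v\cdot\tilde x_i\le2\rho\|v\|\le2\tau .$$
A term with $i\in S_g$ is at least $-2\tau$. A term with $i\notin S_g$ equals $|v\cdot\tilde x_i|(1-g(x_i)\gamma_i')$, which is nonnegative. It is at least $2\tau$ if, in addition, $i\notin S_{g'}$ and $g(x_i)\ne g'(x_i)$.

Thus, if there are $m$ disagreements, then $2\tau(m-4n)-2\tau\cdot2n\le2\tau$. Hence $m\le6n+1\le7n$, a contradiction. ∎

The next lemma converts a packing bound into a bound on the radius without losing the leading constant. It is proved in Appendix A.

**Lemma 3.** Let $L_0\le L\le n$, $\Lambda=\lceil\ln L\rceil$, $N=\Lambda k$, and $J\ge0$. Suppose that, with probability at least $1-\eta$, a sample of $N$ independent points from $\mu$ admits a family $\mathcal G$ of halfspaces with the following properties.

- (a) Every halfspace agrees with some member of $\mathcal G$ on all but at most $27n$ of the points.
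- (b) For every $m\ge n$, at most $e^J(m/n)^{n+1}$ members of $\mathcal G$ disagree with $f$ on at most $m$ of the points.

Then, with probability at least $1-2\eta-\delta$, a random dataset of size $k$ satisfies
$$kR\le(1+6/\Lambda)\big(J+Cn\ln\Lambda+\ln(1/\delta)\big).$$

## IV. Arbitrary Distributions on the Cube

On the cube, Chow vectors have integer entries. This alone replaces the factor $\min\{L,n\}$ by $\min\{L,\ln n\}$, and nothing better holds for all distributions.

**Theorem 1.**

- (a) For every distribution $\mu$ on $Q$, every target, and $k\ge3n$, a random dataset satisfies
$$R\le C\,\frac{n\ln\min\{n,k/n\}+\ln(1/\delta)}k$$
with probability at least $1-\delta$.
- (b) If $n\ge C$ and $k\ge Cn$, then there are a distribution on $Q$ and a target for which $\mathbb ER\ge c\,\frac nk\ln\min\{n,k/n\}$.

*Proof of (a).* By (2), it suffices to prove the bound with $\ln n$ in place of the minimum. Let $u\ge8$, and draw $k$ additional points. If $R>u/k$, fix a consistent $h$ with $d(h,f)>u/k$. By Chebyshev's inequality, it errs on at least $u/2$ of the new points with probability at least $1/2$.

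Condition on the $2k$ points, so that the dataset is a uniformly random half of them. If a halfspace $h$ errs exactly on the index set $T$, and $|T|=m$, then
$$\tfrac12(\chi(f)-\chi(h))=\sum_{i\in T}f(x_i)\tilde x_i .$$
This vector takes at most $(m+1)^{n+1}$ values, and by Lemma 1 it determines $T$. A fixed $T$ avoids the dataset with probability at most $2^{-m}$. Therefore
$$\Pr(R>u/k)\le2\sum_{m\ge u/2}(m+1)^{n+1}2^{-m}.$$
For $u\ge Cn\ln n$, every term is at most $2^{-m/2}$, and the claim follows. ∎

*Proof of (b).* Choose $\ell$ with $2^\ell\le n/3<2^{\ell+1}$. Index $3\cdot2^\ell$ of the coordinates by three copies of $\{\pm1\}^\ell$. The remaining coordinates are set to $1$ and receive weight zero. For $S\subseteq[\ell]$ let $\psi_S(z)=\prod_{i\in S}z_i$. Call $S$ a *block* if $|S|\ge\ell/2$. The number of blocks is between $n/12$ and $n$.

For a block $S$ and an integer $0\le j\le2^{|S|-1}$, define $g_{S,j}:\{\pm1\}^\ell\to\{\pm1\}$ as follows. It depends only on the variables in $S$. It equals $-1$ on exactly $j$ of their assignments with $\psi_S=-1$, and equals $1$ on all other assignments. Its Fourier coefficients satisfy
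$$\hat g_{S,j}(S)=j\,2^{1-|S|},\qquad \hat g_{S,j}(S')=0\ \text{ for }S'\not\subseteq S .$$
Let $M=\lfloor2^{\ell/4-1/2}\rfloor$, so that $M\ge n^{1/5}$. For $0\le j\le M$ define the point
$$x_{S,j}=(g_{S,1},\,g_{S,j},\,g_{S,j^2})\in Q .$$

Assign to each block a quadratic $q_S(j)=\alpha_S+\beta_Sj+\gamma_Sj^2$ with no integer root, and put $w=\sum_SK^{|S|}(\alpha_S\psi_S,\beta_S\psi_S,\gamma_S\psi_S)$. As $K\to\infty$,
$$w\cdot x_{S,j}=2^{\ell+1-|S|}K^{|S|}q_S(j)+O(K^{|S|-1}).$$
Hence some homogeneous halfspace labels every $x_{S,j}$ by the sign of $q_S(j)$. Let the target correspond to $q_S=1$ for all $S$. The choice $q_S(j)=(j-j_S)^2-\frac12$ flips the label of $x_{S,j_S}$ alone. We can therefore flip one arbitrary point in each of any set of blocks.

Let $m=\min\{M,\lfloor\sqrt{k/n}\rfloor\}$ and $\tau=\ln m/(2k)$. Give mass $\tau$ to every $x_{S,j}$ with $1\le j\le m$. The total is at most $1/2$, and we put the remaining mass on $x_{[\ell],0}$.

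Let $X$ count the points of mass $\tau$ in a given block that are missing from the dataset. Then $\mathbb EX=m(1-\tau)^k\ge1$. Since $1-2\tau\le(1-\tau)^2$, we also have $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. Thus $\Pr(X>0)\ge1/2$. Flipping one missing point in every block that has one gives $\mathbb ER\ge n\tau/24$, as required. ∎

## V. The Upper Bound for Uniform Data

In this section $\mu$ is uniform on $Q$. Assume for now that $L_0\le L\le n^{1/4}$, and let $N=\lceil\ln L\rceil k$. We need three properties of a random sample, none of which involves the target. They are proved in Appendix B.

**Lemma 4.** With probability at least $1-3e^{-nL}$, a sample of $N$ uniform points satisfies the following.

- (R1) If $m\ge n$ and $\phi\in[-1,1]^N$ has at most $m$ nonzero entries, then $\|\sum_i\phi_i\tilde x_i\|\le9m\sqrt L$.
- (R2) For every $S\subseteq[N]$ of size $2n$ and every $0<\rho\le1$,
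$$\operatorname{vol}(Z(S)+\rho B)\ge(n/e)^{n/2}(\rho/n^2)^{CL}.$$
- (R3) Any two halfspaces at distance at most $\zeta=\frac14(n/N)^2$ disagree on at most $20n$ of the points.

Fix a sample with these properties. Since $\ln(1/\zeta)\le5L$, every halfspace is within distance $\zeta$ of one with integer weights of magnitude at most $\sqrt n\,e^{CL^3}$. The threshold of the latter can be taken to be a half-integer that exceeds the $\ell_1$ norm of the weights by at most $1$ in magnitude. This halfspace is then $\rho$-robust, with
$$\rho=n^{-2}e^{-CL^3}.$$

Let $\mathcal G$ be a maximal family of $\rho$-robust halfspaces in which every two members disagree on more than $7n$ of the points. By (R3) and maximality, $\mathcal G$ satisfies condition (a) of Lemma 3.

To verify condition (b), let $g\in\mathcal G$ disagree with $f$ on at most $m$ points, where $m\ge n$. Every element of $P_g-\chi(f)$ is within distance $\rho$ of a sum $\sum_i\phi_i\tilde x_i$, where $|\phi_i|\le2$ and at most $m+2n\le3m$ coefficients are nonzero. By (R1), the cell $P_g$ lies in the ball of radius $55m\sqrt L$ around $\chi(f)$. This ball has volume at most $(Cm\sqrt{L/n})^{n+1}$.

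By (R2), the cell itself has volume at least
$$(n/e)^{n/2}\exp\big(-C(L^4+L\ln n)\big)\ge(c\sqrt n)^{n+1},$$
where we used $L\le n^{1/4}$. The cells are disjoint by Lemma 2, so the number of such $g$ is at most
$$\big(C\sqrt L\cdot m/n\big)^{n+1}.$$
Thus condition (b) holds with $J=\frac n2\ln L+Cn$, which leads to the following theorem.

**Theorem 2.** Let $\mu$ be uniform on $Q$, let $f$ be any halfspace, and let $k\ge10n$. With probability at least $1-\delta$, a random dataset satisfies
$$R\le C\,\frac{n\ln L+\ln(1/\delta)}k .$$
If $L_0\le L\le n^{1/4}$, then with probability at least $1-\delta$,
$$R\le\frac nk\Big(\frac12\ln L+C\ln\ln L\Big)+C\,\frac{\ln(1/\delta)}k .$$

*Proof.* Let $L_0\le L\le n^{1/4}$. If $\delta\ge12e^{-nL}$, apply Lemma 3 with $\eta=3e^{-nL}$ and with $\delta/2$ in place of $\delta$. Since $6J/\Lambda=O(n)$, this gives the second bound. If $\delta<12e^{-nL}$, then $nL\le C\ln(1/\delta)$, and (2) gives it.

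The first bound now follows in this range of $L$. For $L<L_0$ it follows from (2). For $L>n^{1/4}$ we have $\ln n<4\ln L$, and it follows from Theorem 1(a). ∎

## VI. The Lower Bound for Uniform Data

The extremal target is the *dictator* $f(x)=x_1$. Put $r=n-1$, and associate with $x\in Q$ the vector $a=x_1(x_2,\dots,x_n)$, which is uniform on $\{\pm1\}^r$. The homogeneous halfspace
$$h_{w,\theta}(x)=\operatorname{sign}\big(\theta x_1-w\cdot(x_2,\dots,x_n)\big)$$
errs exactly when $w\cdot a>\theta$. We therefore look for regions of this form that have large measure and contain none of the data vectors $a_1,\dots,a_k$. Their measure is estimated by the following lemma, proved in Appendix C.

**Lemma 5.** If $w\in\mathbb R^r$ is a unit vector, $\|w\|_4^4\le K/r$, $t\ge2$, and $t^8\le Kr$, then
$$\Pr(w\cdot a>t)=\big(1+O_K(t^{-1/2})\big)\bar\Phi(t).$$

Assume that $L_0\le L\le n^{1/4}$. Define $t>e$ and $p$ by
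$$p=\bar\Phi(t),\qquad kp=r(\ln t-\ln\ln t). \tag{4}$$
Then $t^2=2L+O(\ln L)$, and so $t^8\le Cr$. Moreover,
$$p=\frac nk\Big(\frac12\ln L-O(\ln\ln L)\Big),\qquad k\le Cr\,t\ln t\;e^{t^2/2}. \tag{5}$$

Let $b=t^{-3/2}$. Let $\varphi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,t]$ and $1$ on $[t+b,\infty)$, and whose derivatives of order at most four are bounded by $Ct^6$. Fix a smooth nonzero function $\omega:\mathbb R\to[0,1]$ supported in $[-2,-1]$. Put
$$F=\varphi+\lambda\omega,$$
where $\lambda$ is chosen so that $\mathbb E[GF(G)]=0$ for a standard Gaussian $G$. Then $0<\lambda\le Ce^{-t^2/2}$, and $0\le F\le1$.

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^r$, and let $W=\{w:\|w\|_4^4\le6/r\}$. Since $\mathbb E_\sigma\|w\|_4^4\le3/r$, we have $\sigma(W)\ge1/2$. Let $\sigma_W$ be $\sigma$ conditioned on $W$, and define the random measure
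$$\nu(dw)=\prod_{i=1}^k\frac{1-F(w\cdot a_i)}{1-m_w}\ \sigma_W(dw),\qquad m_w=\mathbb E_aF(w\cdot a).$$
Its total mass $Y$ has expectation $1$. The next lemma is proved in Appendix D.

**Lemma 6.** As $L\to\infty$, uniformly in $n\ge L^4$,
$$\mathbb EY^2=1+o(1),\qquad \mathbb E\big[(\nu\otimes\nu)\{|w\cdot w'|>1/4\}\big]=o(1).$$

**Theorem 3.** Let $\mu$ be uniform on $Q$ and let $f$ be the dictator. The following hold for a random dataset, with probability tending to $1$ as $k/n\to\infty$.

- (a) If $L\le n^{1/4}$, then $R\ge\frac nk(\frac12\ln L-C\ln\ln L)$ and $\Delta\ge(1-o(1))\frac nk\ln L$.
- (b) If $k\le2^{n/2}$, then $R\ge c\,\frac nk\ln L$.

*Proof.* By Lemma 6, with probability $1-o(1)$ we have $Y\ge1/2$, and two independent samples $w,w'$ from $\nu/Y$ satisfy $|w\cdot w'|\le1/4$ with probability $1-o(1)$.

Since $F=1$ on $[t+b,\infty)$, the halfspace $h_{w,t+b}$ is consistent for $\nu$-almost every $w$. By Lemma 5 its error is $(1+O(t^{-1/2}))p$. Together with (5), this proves the bound on $R$ in (a).

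For unit vectors with $w\cdot w'=q>-1$, Hoeffding's inequality for $(w+w')\cdot a$ gives
$$\Pr(w\cdot a>t,\ w'\cdot a>t)\le e^{-t^2/(1+q)}. \tag{6}$$
For $|q|\le1/4$ this is $o(p)$, so the two halfspaces are at distance $(2-o(1))p$. The image of $\nu/Y$ under $w\mapsto h_{w,t+b}$ therefore has expected diameter $(2-o(1))p$, which completes (a).

Part (b) follows from (a) by restricting to a subcube, as detailed in Appendix E. ∎

Combining Theorems 2 and 3 with (1) gives the main result.

**Corollary 1.** Let $k/n\to\infty$ with $\ln(k/n)\le n^{1/4}$. For every target, $k$ uniformly random examples satisfy
$$\Delta\le(1+o(1))\,\frac nk\ln\ln\frac kn,\qquad R\le\Big(\frac12+o(1)\Big)\frac nk\ln\ln\frac kn$$
with probability $1-o(1)$. For the dictator, both hold with equality.

In terms of sample complexity, let $2^{-n/3}\le\epsilon\le c$. Then $\Theta(\frac n\epsilon\ln\ln\frac1\epsilon)$ uniform examples are necessary and sufficient to ensure, for every target and with probability $2/3$, that all consistent halfspaces have error at most $\epsilon$.

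## VII. Hand-Picked Data

We now allow the points to be chosen with full knowledge of the target. Distances are still measured by the uniform distribution.

**Theorem 4.** Let $Cn\le k\le2^{n/2}$. Every dataset of $k$ points of $Q$ labeled by the dictator has $R\ge cn/k$.

*Proof.* Assume that $L\le n^{1/4}$; larger $k$ is handled in Appendix E. Use the notation $r,a_i,h_{w,\theta}$ of Section VI, and now define $t$ by $k\bar\Phi(t)=r$. Then $t$ is large and $t^8\le Cr$.

Let $\xi_s$ be a standard Brownian motion in $\mathbb R^r$. Define $w_0=0$ and $dw_s=r^{-1/2}\Pi_s\,d\xi_s$. Here $\Pi_s$ is the orthogonal projection onto the complement of those $a_i$ for which $w\cdot a_i$ has reached $t$ by time $s$. It changes at most $k$ times, and $w_1\cdot a_i\le t$ for all $i$.

The martingale $w_s\cdot a_i$ has quadratic variation at most $s$. By the reflection principle, it reaches $t$ by time $s\le1$ with probability at most
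$$2\bar\Phi(t/\sqrt s)\le2\bar\Phi(t)e^{-t^2(1-s)/2}.$$
Hence $V=\frac1r\int_0^1\operatorname{rank}\Pi_s\,ds$, which is at most $1$, satisfies $\mathbb E(1-V)\le4/t^2$. Itô's formula gives
$$\mathbb E(\|w_1\|^2-V)^2\le4/r,\qquad \mathbb E\|w_1\|_4^4\le3/r .$$

By Markov's inequality, some outcome $w=w_1$ has $\|w\|^2=1+O(t^{-2})$ and $\|w\|_4^4\le12/r$. Lemma 5, applied to $w/\|w\|$, gives
$$\Pr(w\cdot a>t)\ge\tfrac12\bar\Phi(t+C/t)\ge c\,\bar\Phi(t)=cr/k .$$
For $\theta$ slightly larger than $t$, the halfspace $h_{w,\theta}$ is consistent and has this error. ∎

Thus, for the worst target, the best dataset improves on a random one by at most a factor $O(\ln\ln\frac kn)$. We leave open whether some dataset achieves this gain.

## VIII. The Case of Real-Valued Data

The Cell Lemma does not use the cube. It also applies to log-concave data, where it treats the halfspaces with arbitrary thresholds that are not covered by [5], [6].

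**Theorem 5.** Let $\mu$ have a log-concave density on $\mathbb R^n$, let $f$ be any halfspace, and let $2\le L\le n$. With probability at least $1-\delta$, a random dataset satisfies
$$R\le C\,\frac{n\ln L+\ln(1/\delta)}k .$$

*Proof.* By affine invariance we may take $\mu$ isotropic. As in Theorem 2, the bound (2) lets us assume that $L\ge L_0$ and $\delta\ge12e^{-nL}$. Appendix B shows that, with probability at least $1-2e^{-nL}$, a sample of $N=\lceil\ln L\rceil k$ points has the following two properties:

- (R1) holds with $CmL$ in place of $9m\sqrt L$.
- $\operatorname{vol}Z(S)\ge(c\sqrt n)^{n+1}e^{-CL\ln n}$ for every $S$ of size $2n$.

After a small shift of its threshold, every halfspace is $0$-robust and has the same labels on the sample. Let $\mathcal G$ be a maximal family of $0$-robust halfspaces that pairwise disagree on more than $7n$ points. Condition (a) of Lemma 3 holds by maximality. The volume comparison of Section V gives condition (b) with
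$$J=(n+1)\ln(CL)+CL\ln n .$$
Since $L\le n$, we have $L\ln n\le n\ln L$, and Lemma 3 completes the proof. ∎

For Gaussian data and a constant target, the factor $\ln L$ is necessary [10].

## Appendix A. Proof of Lemma 3

Let $54n\le u\le k$, and extend the dataset by $N-k$ independent points. If $R>u/k$, fix a consistent $h$ with $d(h,f)>u/k$. Its number of errors on the new points stochastically dominates a binomial variable with mean $(\Lambda-1)u$. Since $u\ge2\Lambda$, Chebyshev's inequality shows that this number is at least $(\Lambda-2)u$ with probability at least $1/2$.

Therefore $\Pr(R>u/k)\le2\Pr(E)$, where $E$ is the event that some halfspace has no errors on the dataset and at least $(\Lambda-2)u$ errors among all $N$ points.

By exchangeability, we may draw the $N$ points first, fix $\mathcal G$, and then choose the dataset as a uniformly random set of $k$ indices. On $E$, condition (a) gives a member of $\mathcal G$ with at most $27n$ errors in the dataset and with
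$$m\ge m_0=(\Lambda-2)u-27n$$
errors in total. For a fixed halfspace with $m$ errors, the probability that at most $27n$ of them fall in the dataset is at most
$$\binom m{27n}(1-1/\Lambda)^{m-27n}\le e^{27n}(m/n)^{27n}e^{-m/\Lambda}.$$
Condition (b) now gives
$$\Pr(E)\le\eta+e^{J+27n}\sum_{m\ge m_0}(m/n)^{29n}e^{-m/\Lambda}.$$

The inequality $y^j\le j^je^y$, with $y=m/\Lambda^2$ and $j=29n$, yields
$$(m/n)^{29n}\le(29\Lambda^2)^{29n}e^{m/\Lambda^2}.$$
The remaining series is geometric, and $m_0(\Lambda-1)/\Lambda^2\ge(1-3/\Lambda)u-27n$. Consequently,
$$\Pr(R>u/k)\le2\eta+\exp\big(J+Cn\ln\Lambda-(1-3/\Lambda)u\big).$$
This bound is trivial for $u>k$. The lemma follows because $(1-3/\Lambda)^{-1}\le1+6/\Lambda$. ∎

## Appendix B. Properties of Random Samples

Note that $L\le\ln(N/n)\le2L$. We show that each property fails with probability at most $e^{-nL}$.

**Proof of (R1).** By convexity, it suffices to consider $n\le m\le N$ and vectors $\phi\in\{0,\pm1\}^N$ with exactly $m$ nonzero entries. There are at most $(2eN/n)^m\le e^{3mL}$ of them.

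Fix $\phi$, and let $y=\sum_i\phi_ix_i$. For a unit vector $u$, Hoeffding's inequality gives $\Pr(u\cdot y>4m\sqrt L)\le e^{-8mL}$. A $\frac12$-net of the sphere with at most $5^n$ elements then gives
$$\Pr(\|y\|>8m\sqrt L)\le5^ne^{-8mL}.$$
The first coordinate of $\sum_i\phi_i\tilde x_i$ has magnitude at most $m$. Finally, $\sum_{m\ge n}5^ne^{-5mL}\le e^{-nL}$. ∎

**Proof of (R2).** Let $\ell_0=\lceil C_0L\rceil$, where $C_0$ is a large constant. Fix $S$, and scan its $2n$ points in order. Let $\ell$ be the codimension in $\mathbb R^n$ of the span of the points accepted so far. Accept the next point if its distance from that span is at least $\sqrt\ell/2$, and stop when $\ell=\ell_0$.

By (3), each scanned point is rejected with conditional probability at most $Ce^{-c\ell_0}$. If the scan does not reach $\ell_0$, then at least $n$ points are rejected, which has probability at most $2^{2n}(Ce^{-c\ell_0})^n$. There are at most $e^{5nL}$ sets $S$. For large $C_0$, all scans therefore succeed with probability at least $1-e^{-nL}$.

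Passing from $x_i$ to $\tilde x_i$ does not decrease the successive distances. Thus $Z(S)$ contains a parallelepiped of dimension $n-\ell_0$ and volume at least
$$\prod_{\ell=\ell_0+1}^n\sqrt\ell\ \ge\ (n/e)^{n/2}n^{-\ell_0/2}.$$
The ball $\rho B$ contains a cube of side $\rho/n$ in the orthogonal complement, which has dimension $\ell_0+1$. The product of the two volumes is at least $(n/e)^{n/2}(\rho/n^2)^{\ell_0+1}$. ∎

**Proof of (R3).** Let $\ell=\ln(N/n)$, and draw $N'=\lceil N^2/n\rceil$ additional points. If (R3) fails, fix a pair of halfspaces that violates it. Since $\zeta N'\le n/2$, this pair disagrees on at most $n$ new points with probability at least $1/2$.

Condition on all $N+N'$ points, so that the old ones form a uniformly random subset of size $N$. The number of disagreement sets of pairs of halfspaces is at most
$$\big(e(N+N')/(n+1)\big)^{2(n+1)}\le e^{5n\ell}.$$
A fixed set of size $m>20n$ contains at most $n$ new points with probability at most
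$$2^m(n/N)^{m-n}\le e^{-m\ell/2}\le e^{-10n\ell}.$$
Hence (R3) fails with probability at most $2e^{-5n\ell}\le e^{-nL}$. ∎

**The log-concave case.** In the proof of (R1), replace Hoeffding's inequality by $\Pr(u\cdot y>\beta)\le2^me^{-c\beta}$, and take $\beta=CmL$.

For the volume bound, scan $S$ as before and accept its first point. Let $A$ be the affine hull of the accepted points, and let $\ell$ be its codimension. Accept the next point if its distance from $A$ is at least $\sqrt\ell\,e^{-C_0(1+L/\ell)}$, and stop when $\ell=0$.

The projection of a sample point onto the $\ell$ directions orthogonal to $A$ has density at most $C^\ell$. The conditional probability of rejection is therefore at most $(Ce^{-C_0})^\ell e^{-C_0L}\le e^{-C_0L}$. The same union bound shows that every scan accepts $n+1$ points, with probability at least $1-e^{-nL}$. The absolute determinant of the corresponding vectors $\tilde x_i$ is the product of the successive distances. Hence
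$$\operatorname{vol}Z(S)\ge\sqrt{n!}\;e^{-C_0n-C_0L\ln(en)} .$$
∎

## Appendix C. Gaussian Comparison

We use the following form of Lindeberg's argument.

**Lemma 7.** Let $w,w'\in\mathbb R^r$ satisfy $\|w\|_4^4,\|w'\|_4^4\le K/r$, and let $|\beta|,|\beta'|\le Kr^{1/4}$. Let $\Psi:\mathbb R^2\to\mathbb R$ be smooth and bounded, with bounded derivatives up to order four. Suppose that its fourth-order partial derivatives are at most $Ae^{\beta y+\beta'y'}$ in absolute value. If $z$ is a standard Gaussian vector in $\mathbb R^r$, then
$$\big|\mathbb E\Psi(w\cdot a,w'\cdot a)-\mathbb E\Psi(w\cdot z,w'\cdot z)\big|\le\frac{C_KA}r\exp\Big(\tfrac12\|\beta w+\beta'w'\|^2\Big).$$

*Proof.* Replace the coordinates of $a$ by those of $z$ one at a time. At step $j$, expand $\Psi$ to third order around the contribution $(X,X')$ of the other coordinates. The expectations of the polynomial terms agree, because signs and Gaussians have the same first three moments.

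Let $\xi$ denote either version of coordinate $j$. Since $|\beta w_j|+|\beta'w_j'|\le C_K$, the expected remainder is at most
$$CA\,(|w_j|+|w'_j|)^4\;\mathbb E\big[e^{\beta X+\beta'X'}\big]\;\mathbb E\big[\xi^4e^{C_K|\xi|}\big].$$
The first expectation is at most $\exp(\frac12\|\beta w+\beta'w'\|^2)$, and the second is bounded in terms of $K$. Summing over $j$ proves the lemma. ∎

*Proof of Lemma 5.* Take $b=t^{-3/2}$ and $\varphi$ as in Section VI. Then $\varphi(y)\le\mathbf 1\{y>t\}\le\varphi(y+b)$, and the fourth derivatives of both bounds are at most $Ct^6e^{t(y-t)}$.

By Lemma 7, replacing $w\cdot a$ by a standard Gaussian changes their expectations by at most
$$C_Kt^6e^{-t^2/2}/r\le C_K\bar\Phi(t)/t .$$
The Gaussian expectations lie between $\bar\Phi(t+b)$ and $\bar\Phi(t-b)$, both of which equal $(1+O(t^{-1/2}))\bar\Phi(t)$. ∎

## Appendix D. Proof of Lemma 6

For $w,w'\in W$, let $q=w\cdot w'$, and let $\kappa$ be the covariance of $F(w\cdot a)$ and $F(w'\cdot a)$. By Lemma 5, $m_w\le Ce^{-t^2/2}$. The density of $\mathbb E[\nu\otimes\nu]$ with respect to $\sigma_W\otimes\sigma_W$ is
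$$\Big(1+\frac{\kappa}{(1-m_w)(1-m_{w'})}\Big)^k\le\exp\big((1+Ce^{-t^2/2})\,k\max\{\kappa,0\}\big). \tag{7}$$
Also, $\sigma_W\otimes\sigma_W\le4\,\sigma\otimes\sigma$. We integrate (7) over three ranges of $q$.

**Case 1: $|q|\le1/4$.** The definition of $F$ and the bound on $\lambda$ give
$$|F^{(j)}(y)|\le Ct^6e^{t(y-t)/3},\qquad 0\le j\le4. \tag{8}$$
Put $\vartheta=t^{12}e^{-19t^2/36}$. Apply Lemma 7 to $\Psi(y,y')=F(y)F(y')$, with $\beta=\beta'=t/3$ and $A=Ct^{12}e^{-2t^2/3}$. Since
$$\tfrac12\|\beta w+\beta'w'\|^2=t^2(1+q)/9\le5t^2/36,$$
the error is at most $C\vartheta/r$. The same application to $(w,0)$ and $(0,w')$ in $\mathbb R^{2r}$ handles the product of the means. Thus $\kappa\le\kappa_q+C\vartheta/r$, where $\kappa_q$ is the covariance of $F(G)$ and $F(G')$ for standard Gaussians with correlation $q$.

Let $F_j$ be the coefficients of $F$ in the orthonormal Hermite basis. Our choice of $\lambda$ gives $F_1=0$, and so
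$$\kappa_q=\sum_{j\ge2}F_j^2q^j\le16q^2\kappa_{1/4}\le C\vartheta q^2,$$
where the last step uses (8) with $j=0$. By (5), the exponent in (7) is at most $\gamma(1+rq^2)$, where $\gamma=Ct^{14}e^{-t^2/36}=o(1)$.

Under $\sigma\otimes\sigma$, the even moments of $\sqrt r\,q$ are at most those of a standard Gaussian. This range therefore contributes at most
$$1+4\big(e^\gamma(1-2\gamma)^{-1/2}-1\big)=1+o(1).$$

For the other two ranges we use
$$\kappa\le\mathbb E[F(w\cdot a)F(w'\cdot a)]\le\Pr(w\cdot a>t,\ w'\cdot a>t)+Ce^{-t^2}. \tag{9}$$
Put $q_0=1-8t^{-2}\ln t$.

**Case 2: $|q|>1/4$ and $q\le q_0$.** Since $\frac1{1+q}\ge\frac12+\frac{1-q}4$, inequalities (6) and (9) give $\kappa\le Ct^{-2}e^{-t^2/2}$. By (5), the exponent in (7) is at most $Cr\ln t/t=o(r)$. The event $|q|>1/4$ has measure at most $2e^{-r/32}$ under $\sigma\otimes\sigma$. This range therefore contributes $o(1)$.

**Case 3: $q>q_0$.** Lemma 5 and (9) give $\kappa\le(1+Ct^{-1/2})p$. By (4), the exponent in (7) is at most $r(\ln t-\ln\ln t+1)$. The spherical cap $q>q_0$ has measure at most
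$$(1-q_0^2)^{(r-1)/2}\le\big(16t^{-2}\ln t\big)^{(r-1)/2}.$$
This range therefore contributes at most
$$4\exp\big(\ln t-\tfrac r2\ln\ln t+Cr\big)=o(1).$$

Cases 2 and 3 prove the second assertion of the lemma. All three cases together give $\mathbb EY^2\le1+o(1)$, and $\mathbb EY^2\ge(\mathbb EY)^2=1$. ∎

## Appendix E. Large Datasets

We complete Theorems 3(b) and 4 in the range $L>n^{1/4}$, $k\le2^{n/2}$. For an integer $j\ge0$ put
$$n'=n-j,\qquad k'=\lceil2^{1-j}k\rceil,\qquad L'=\ln(k'/n').$$
Choose the least $j$ for which $L'\le(n')^{1/4}$. Then $1\le j\le n/2$. By minimality, $L'\ge(n/2)^{1/4}-1$, and in particular $k'\le2^{2-j}k$.

Write $a=(a',a'')$, where $a'$ consists of the first $j$ coordinates. For $s\in\{\pm1\}^j$ and large $K$, consider the homogeneous halfspace $h$ given by
$$x_1h(x)=\operatorname{sign}\big(\theta-w\cdot a''+K(j-s\cdot a')\big).$$
It errs exactly when $a'=s$ and $w\cdot a''>\theta$. Hence a halfspace $h_{w,\theta}$ in dimension $n'$ that is consistent with the data in the subcube $a'=s$ extends to a consistent halfspace in dimension $n$. Its error is multiplied by $2^{-j}$.

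For Theorem 3(b), fix any $s$. With probability $1-o(1)$, at most $k'$ data points lie in its subcube, and their remaining coordinates are independent and uniform. Add independent points until there are $k'$. The proof of Theorem 3(a) then gives
$$R\ge c\,2^{-j}\,\frac{n'}{k'}\ln L'\ge c\,\frac nk\ln n\ge c\,\frac nk\ln L .$$

For Theorem 4, choose the subcube with the fewest data points. It contains at most $k'$ of them, and the case already proved gives $R\ge c\,2^{-j}n'/k'\ge cn/k$. ∎
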